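# A Sharp Multiplier Threshold for Non-Convex Representatives of Fairness Constraints in Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair classifiers are often trained by applying a primal-dual method to a non-convex surrogate of the fairness constraints, under the assumption that the multipliers stay bounded. We show that for linear logistic regression the value of this bound decides what can be computed. Let $B$ bound the $\ell_1$ norm of the multipliers, and let $p$ be the mass of the smallest constrained group. For the sigmoid surrogate, the complexity changes exactly at $B=p$.

For $B\le p$, every KKT point is globally optimal. For demographic parity, one can also find in polynomial time a stationary point of the Lagrangian that satisfies the original indicator constraint up to ties, or else exhausts the multiplier bound.

For every $B>p$, this last task is PPAD-complete, even at inverse-polynomial accuracy, although there is only one multiplier. Minimizing the penalized objective also becomes NP-hard to within a constant. For demographic parity and $B\le(2\log2)p$, we determine the optimal additive error exactly.

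The transition to PPAD-completeness occurs for every smooth, symmetric, efficiently computable surrogate that rises from 0 to 1. No such surrogate raises the threshold above $(2\log 2)p$.

## 1 Introduction

Classifiers now inform decisions about credit, employment and pretrial release, where systematic differences between demographic groups can cause harm. Group fairness criteria limit these differences. Demographic parity compares the rates of positive predictions (Dwork et al., 2012). Equal opportunity and equalized odds compare these rates conditionally on the label (Hardt et al., 2016).

Such rates are discontinuous in the model parameters, so a common practice is to replace each indicator by a sigmoid and run a Lagrangian method. A recent example is the proximal-perturbed Lagrangian algorithm [PLADA], whose main benchmarks are logistic regression under sigmoid parity constraints. Its analysis targets KKT points of the surrogate problem, and its Assumption 5 places the multipliers in an unspecified compact set.

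Two questions remain after any analysis of this type. How far is the computed model from the global optimum? Can it be made fair for the original constraint while remaining stationary? We show that both answers depend on the radius of the multiplier set, and that both change at the same explicit value.

### 1.1 Related Work

**Surrogates.** Lohaus et al. (2020) show that satisfying a relaxed constraint need not give fairness. They repair this by binary search over the weight of a convex relaxation in a strongly convex problem. Our Algorithm 1 adapts their idea. Bendekgey & Sudderth (2021) and Khatti et al. (2025) study non-convex surrogates that track the indicator more closely.

The closest antecedent of our convexity lemma is due to Taskesen et al. (2020). They prove that a *logarithmic* equal-opportunity penalty preserves convexity when its weight is at most the smaller group mass. For the sigmoid, our lemma follows from the self-concordance-type inequality for the logistic loss used by Bach (2010). Related convexifications appear in Rezaei et al. (2020) and Deza et al. (2024).

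**Lower bounds.** Woodworth et al. (2017) prove hardness of learning under exact-indicator equalized odds, assuming that random XOR formulas are hard to refute. Cotter et al. (2019) let the model use a surrogate while the multipliers use the original constraints. They note that general non-zero-sum games are PPAD-hard, and they compute a randomized classifier instead of a pure equilibrium. That observation does not determine the complexity of the particular game arising from logistic regression with one constraint.

PPAD-hardness of min-max stationarity over boxes was proved by Bernasconi & Castiglioni (2026), and for quadratic objectives by Bernasconi et al. (2026). We reduce from the latter result, whose maximizing player is high-dimensional.

### 1.2 Our Contributions

- We identify an explicit range of multipliers in which the non-convex surrogate problem has global guarantees. This part is elementary. The main work is to prove that the range cannot be enlarged.
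- Beyond this range, we prove that finding a stationary and truly fair model is PPAD-complete. The instances are explicit data sets for logistic regression with one demographic parity constraint and any fixed tolerance in $(0,1)$.
- For the sigmoid, we prove that global optimization becomes NP-hard at the same threshold. For demographic parity, we find the exact optimal approximation error on an interval above it.

## 2 Preliminaries

### 2.1 Fair Classification

The data consist of feature vectors $x_i\in\mathbb Q^d$, labels $y_i\in\{0,1\}$ and group memberships, for $i=1,\dots,N$. Write $t_i=\theta^\top x_i$ for the scores, $\psi(t)=\log(1+e^t)$, and $\sigma=\psi'$ for the sigmoid. The loss is
$$F(\theta)=\frac1N\sum_i\big(\psi(t_i)-y_it_i\big).$$

Constraint $j\in\{1,\dots,m\}$ compares two nonempty sets of samples $I_j,I_j'$. The mass of a set $I$ is $|I|/N$, and $p$ is the smallest mass among these $2m$ sets. Put
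$$c_{ji}=\frac{N}{|I_j|}\mathbb I\{i\in I_j\}-\frac{N}{|I'_j|}\mathbb I\{i\in I'_j\},\qquad H_j(\theta)=\frac1N\sum_ic_{ji}\,\mathbb I\{t_i>0\}.$$
Then $|c_{ji}|\le1/p$, and the original constraints are $|H_j|\le\varepsilon$ for a tolerance $\varepsilon>0$.

**Demographic parity** has $m=1$, with $I,I'$ partitioning the data. In this case we drop the index $j$. **Equal opportunity** compares the positively labeled samples of the two groups. **Equalized odds** also compares their negatively labeled samples.

Because $H$ jumps, we need a convention for ties.

**Definition 1** (Fairness up to ties). Given $\delta>0$, let $H^+(\theta)$ and $H^-(\theta)$ be the largest and smallest disparities obtained by changing the predictions on samples with $|t_i|\le\delta$. The model $\theta$ is *$(\varepsilon,\delta)$-fair* if $H^-(\theta)\le\varepsilon$ and $H^+(\theta)\ge-\varepsilon$.

Equivalently, some randomization of these borderline predictions has expected disparity in $[-\varepsilon,\varepsilon]$.

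### 2.2 Surrogates and Lagrangian Relaxation

**Definition 2.** A surrogate $s$ is *admissible* if:

- it is nondecreasing with limits 0 and 1, and $s(t)+s(-t)=1$;
- it has three bounded continuous derivatives;
- $s,s',s''$ can be evaluated in time polynomial in the input length and the number of output bits.

Set $D_j(\theta)=\frac1N\sum_ic_{ji}s(t_i)$. The surrogate problem and its Lagrangian are
$$\min_{\theta\in\Theta}F(\theta)\quad\text{s.t.}\quad\max_j|D_j(\theta)|\le\varepsilon,\qquad\qquad \mathcal L(\theta,\lambda)=F(\theta)+\langle\lambda,D(\theta)\rangle. \tag{1}$$
Unless stated otherwise, $\Theta=[-1,1]^d$. Rescaling the features gives any other centered box. Restricting the signed multipliers to $\|\lambda\|_1\le B$ gives the penalized objective
$$\Phi_B(\theta)=\max_{\|\lambda\|_1\le B}\big\{\mathcal L(\theta,\lambda)-\varepsilon\|\lambda\|_1\big\}=F(\theta)+B\max_j\big(|D_j(\theta)|-\varepsilon\big)_+ .$$

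For a point $\theta$ of a box and a vector $g$, let $\operatorname{gap}(\theta;g)=\max_{\theta'}\langle g,\theta-\theta'\rangle$, where $\theta'$ ranges over the box. A pair $(\theta,\lambda)$ is *$\delta$-stationary* if $\operatorname{gap}(\theta;\nabla_\theta\mathcal L)\le\delta$. It is a *KKT pair* of (1) if it is $0$-stationary, $\theta$ is feasible, and $\langle\lambda,D(\theta)\rangle=\varepsilon\|\lambda\|_1$.

The following problem asks for stationarity together with fairness for the original constraint.

**Definition 3** ($\mathrm{FairStat}(B)$). Given a demographic parity instance and $\delta>0$, find a $\delta$-stationary pair with $|\lambda|\le B$ such that
$$\big(H^-(\theta)\le\varepsilon\ \text{ or }\ \lambda=B\big)\quad\text{and}\quad\big(H^+(\theta)\ge-\varepsilon\ \text{ or }\ \lambda=-B\big).$$

Thus the model must be $(\varepsilon,\delta)$-fair unless the multiplier has reached its bound in the direction that opposes the violation. A solution always exists (Appendix C.3). We do not require complementary slackness, which only strengthens the lower bound.

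## 3 Multiplier Threshold Framework

### 3.1 The Critical Multiplier

Define
$$\kappa(s)=\inf_{t:\,s''(t)\ne0}\frac{\sigma'(t)}{|s''(t)|},\qquad B^*=\kappa(s)\,p.$$

**Lemma 1.** *Let $s$ be admissible. Then $\mathcal L(\cdot,\lambda)$ is convex whenever $\|\lambda\|_1\le B^*$. Moreover, $\kappa(\sigma)=1$ and $\kappa(s)\le2\log2$.*

Hence $B^*=p$ for the sigmoid, and no admissible surrogate improves on this by more than 39%. Changing the temperature can lower the threshold substantially. For $s(t)=\sigma(t/h)$, the definition gives $\kappa(s)=0$ when $h>1$, and $\kappa(s)=O(h^2)$ as $h\to0$.

### 3.2 Description of Algorithm

Let $\theta(\lambda)$ denote a computed $\omega$-minimizer of $\mathcal L(\cdot,\lambda)$ over $\Theta$. The accuracy $\omega$ is chosen in Appendix C.1.

---
**Algorithm 1:** Two-stage bisection for demographic parity, $B\le B^*$

1. If $H(\theta(B))\ge-\varepsilon$, return $(\theta(B),B)$.
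2. If $H(\theta(-B))\le\varepsilon$, return $(\theta(-B),-B)$.
3. Bisect $[\lambda_-,\lambda_+]=[-B,B]$, keeping $H(\theta(\lambda_-))>0\ge H(\theta(\lambda_+))$, until $\lambda_+-\lambda_-\le\omega$.
4. Bisect the segment $[\theta_-,\theta_+]=[\theta(\lambda_-),\theta(\lambda_+)]$, keeping $H(\theta_-)>0\ge H(\theta_+)$, until each score differs by at most $\delta$ between the endpoints.
5. Return $(\theta_-,\lambda_-)$.
---

Step 4 removes any need for strong convexity. It uses the fact that a segment between near-minimizers of a convex function consists of near-minimizers.

## 4 Complexity Guarantees

In the lower bounds, the surrogate, the rational group masses and the rational bound $B$ are fixed, while $N$ and $d$ grow.

### 4.1 Main Results

**Theorem 1** (Up to the threshold). *Let $s$ be admissible and $B\le B^*$.*

*(a) If $\|\lambda\|_1\le B$, then every $\theta\in\Theta$ and every feasible $\theta'$ satisfy*
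$$F(\theta)-F(\theta')\le\operatorname{gap}(\theta;\nabla_\theta\mathcal L)+\varepsilon\|\lambda\|_1-\langle\lambda,D(\theta)\rangle .$$
*In particular, every KKT pair with $\|\lambda\|_1\le B$ gives a global optimum of (1).*

*(b) $\Phi_B$ can be minimized to within $\delta$, and Algorithm 1 solves $\mathrm{FairStat}(B)$, in time polynomial in the input size and $\log(1/\delta)$.*

**Theorem 2** (Fair stationarity above the threshold). *Fix an admissible $s$ and rationals $p\in(0,\frac12]$, $B>\kappa(s)p$ and $\varepsilon\in(0,1)$. Then $\mathrm{FairStat}(B)$ is PPAD-complete. Hardness holds even when the features and $1/\delta$ are polynomially bounded and every solution is $(\varepsilon,\delta)$-fair.*

**Remark 1.** The difficulty comes from the original constraint. Suppose $H^\pm$ is replaced by $D$ in Definition 3. Apply projected gradient descent to the dual-smoothed objective $\max_{|\lambda|\le B}\{\mathcal L-\varepsilon\lambda^2/(2B)\}$, whose inner maximizer is $BD/\varepsilon$ clipped to $[-B,B]$. For polynomially bounded features and $1/\delta$, this solves the modified problem in polynomially many steps, for every fixed $B$ and $\varepsilon$.

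For the sigmoid we can also quantify the loss of global optimality. Let $\gamma(\mu)=\mu-1-\log\mu$ for $\mu>1$, and $\gamma(\mu)=0$ otherwise. Put
$$\Gamma(B)=\max_j\frac1N\sum_i\gamma(B|c_{ji}|).$$
For demographic parity this is
$$\Gamma(B)=p\,\gamma\Big(\frac Bp\Big)+(1-p)\,\gamma\Big(\frac B{1-p}\Big).$$

**Theorem 3** (Optimality above the threshold). *Let $s=\sigma$.*

*(a) For every $B$, one can minimize $\Phi_B$ to within $\Gamma(B)+\delta$ in time polynomial in the input size and $\log(1/\delta)$.*

*(b) For demographic parity and $p<B\le(2\log2)p$, achieving any constant additive error smaller than $\Gamma(B)$ is NP-hard.*

*(c) For demographic parity, equal opportunity and equalized odds, and every $B>p$, achieving any constant additive error smaller than $p\,\gamma(\min\{B/p,2\log2\})$ is NP-hard.*

*In (b) and (c), the tolerance $\varepsilon$ is part of the input, and the algorithm may output any $\theta\in\mathbb R^d$.*

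## 5 Application to Standard Constraints

For the sigmoid benchmarks of [PLADA], the threshold is the mass of the smaller group under demographic parity. Under equalized odds, it is the mass of the smallest of the four group-label cells. Comparing the final multiplier with this number tells whether the certificate of Theorem 1(a) applies, whichever algorithm produced the model.

The multiplier can sometimes be bounded before any constrained training.

**Proposition 1.** *Consider demographic parity with $s=\sigma$ and $\Theta=\mathbb R^d$. Suppose that $F$ is coercive, with minimum $F^*$, and that both group indicators are linear functions of the features. Let $\Delta_0$ be the mean label on $I$ minus the mean label on $I'$. If*
$$|\Delta_0|-\varepsilon\le\frac{p\,(F^*)^2}{5(1-p)^2},$$
*then (1) has a KKT pair with $|\lambda|\le p$, and this pair is globally optimal.*

For example, with equal groups and $F^*=0.6$, the base rates may differ by $\varepsilon+0.144$.

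## 6 Conclusions

For fair logistic regression, the size of the multiplier bound separates a regime with global guarantees from a regime of worst-case intractability. With the sigmoid surrogate, the dividing value is the mass of the smallest constrained group.

Our results concern linear scores, smooth surrogates and empirical constraints. We have not determined the optimal approximation error for $B>(2\log2)p$, where Theorem 3 leaves a gap between the upper and lower bounds.

## References

[PLADA] *A Modified Proximal-Perturbed Lagrangian for Non-Convex Non-Smooth Representatives of Fairness Constraints.* Manuscript.

F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 2010.

H. Bendekgey, E. Sudderth. Scalable and stable surrogates for flexible classifiers with fairness constraints. NeurIPS, 2021.

M. Bernasconi, M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.

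M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000, 2026.

A. Cotter, H. Jiang, K. Sridharan. Two-player games for efficient non-convex constrained optimization. ALT, 2019.

A. Deza, A. Gómez, A. Atamtürk. Fair and accurate regression: strong formulations and algorithms. arXiv:2412.17116, 2024.

I. Dinur, V. Guruswami, S. Khot, O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 2005.

C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. ITCS, 2012.

K. Etessami, M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.*, 2010.

M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. NeurIPS, 2016.

Z. Khatti, D. Robinson, F. Curtis. Fair supervised learning through constraints on smooth nonconvex unfairness-measure surrogates. arXiv:2505.15788, 2025.

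M. Lohaus, M. Perrot, U. von Luxburg. Too relaxed to be fair. ICML, 2020.

A. Rezaei, R. Fathony, O. Memarrast, B. Ziebart. Fairness for robust log loss classification. AAAI, 2020.

B. Taskesen, V. A. Nguyen, D. Kuhn, J. Blanchet. A distributionally robust approach to fair classification. arXiv:2007.09530, 2020.

B. Woodworth, S. Gunasekar, M. Ohannessian, N. Srebro. Learning non-discriminatory predictors. COLT, 2017.

## A Notation and Cited Results

On a box, the gap is a sum of nonnegative terms, one for each coordinate. It is unchanged by coordinatewise affine changes of variables. Replacing $g$ by $g'$ changes it by at most $\|g-g'\|_1$ times the longest side of the box.

We use three known results.

**Fact 1** (Bernasconi et al., 2026). *The following problem is PPAD-hard. Given a quadratic polynomial $f(\alpha,\nu)$ with polynomially bounded coefficients on $[-1,1]^n\times[-1,1]^n$, and an inverse-polynomial $\beta$, find a point with*
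$$\operatorname{gap}(\alpha;\nabla_\alpha f)+\operatorname{gap}(\nu;-\nabla_\nu f)\le\beta. \tag{2}$$

After rescaling, we may assume that the absolute values of the coefficients sum to at most $1/2$. Then, on all of $\mathbb R^{2n}$,
$$\|\nabla f(z)\|_1\le1+\|z\|_\infty,\qquad\|\nabla f(z)-\nabla f(z')\|_1\le\|z-z'\|_\infty. \tag{3}$$

**Fact 2** (Dinur et al., 2005). *For every $\xi>0$ there is a $k$ for which the following is NP-hard. Given a $k$-uniform hypergraph with vertex weights summing to one, distinguish the case that some vertex cover has weight at most $\xi$ from the case that every vertex cover has weight at least $1-\xi$.*

**Fact 3** (Etessami & Yannakakis, 2010). *Consider self-maps of a box that can be approximated in polynomial time and whose Lipschitz constants have polynomial bit length. Finding a point that such a map moves by at most $\omega$, with $\omega$ given in binary, is in PPAD.*

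## B Proofs of Key Properties

**Proof of Lemma 1.** Sample $i$ contributes $\psi(t_i)-y_it_i+\mu_is(t_i)$ to $N\mathcal L$, where $\mu_i=\sum_j\lambda_jc_{ji}$. Since $|\mu_i|\le\|\lambda\|_1/p\le\kappa(s)$, the second derivative $\sigma'+\mu_is''$ is nonnegative. The identity $\sigma''=\sigma'(1-2\sigma)$ gives $\kappa(\sigma)=1$.

In general, $s'$ is integrable and Lipschitz, so it vanishes at $\pm\infty$. Integrating $\kappa(s)|s''|\le\sigma'$ from either end gives $\kappa(s)s'(t)\le\min\{\sigma(t),\sigma(-t)\}$. Integrating once more gives $\kappa(s)\le2\log2$. ∎

The next three lemmas prepare Theorem 2. We first construct a planar family whose stationary points never cross a certain line. At one end of the family, the only stationary point on the positive side of this line is a local maximum. One copy of the family will simulate each maximizing variable in Fact 1.

On $Q=[-16,4]\times[0,5]$, and for $r\ge0$, define
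$$W(u,v)=\frac{u^3}3+u\big((v-2)^2-5\big)-2v^2,\qquad W^r=W+\frac r2\big((u-1)^2+(v+2000)^2\big).$$
Let $G_r(u,v)=\operatorname{gap}((u,v);\nabla W^r)$.

**Lemma 2** (Planar gadget). *There is an absolute constant $c_0>0$ such that the following hold on $Q$.*

1. *If $|u+3v|\le\frac14$, then $G_r\ge\frac3{16}$ for all $r\ge0$.*
2. *If $u+3v\le0$ and $r\ge300$, then $G_r\ge1$.*
3. *If $u+3v\ge0$, then $G_0\ge c_0\|(u+2,v-1)\|$.*

*Proof.* We have
$$\partial_uW=u^2+(v-2)^2-5,\qquad\partial_vW=2u(v-2)-4v.$$

(1) Here $-15.25\le u\le0.25$. There are three cases.

- If $v\le\frac14$, then $|u|\le3v+\frac14$ gives $\partial_uW^r\le10v^2-\frac52v-\frac{15}{16}\le-\frac{15}{16}$. Since $u$ can increase by more than 3, the gap exceeds 1.
- If $\frac14\le v\le1$, then $\partial_vW^r\ge2(3v-\frac14)(2-v)-4v$. This concave quadratic is at least $\frac34$ at both endpoints. Since $v$ can decrease by $\frac14$, the gap is at least $\frac3{16}$.
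- If $v\ge1$, then $u\le-2.75$, so $\partial_uW\ge2.5$. Also $\partial_vW\ge-112$. For $r\le\frac1{11}$ we get $\partial_uW^r\ge1$, and $u$ can decrease by $\frac34$. For $r\ge\frac1{11}$ we get $\partial_vW^r\ge1$, and $v$ can decrease by 1.

(2) Here $u\le0$, so $\partial_uW^r\le260-r\le-40$, and $u$ can increase by 4.

(3) Suppose $G_0=0$ and $u+3v\ge0$. Then $u\ne-16$. Also $u\ne4$, because $\partial_uW>0$ there. Hence $u^2+(v-2)^2=5$, and in particular $v<5$. If $v=0$, then $u=1$ and $\partial_vW=-4$, contradicting $G_0=0$.

Thus $\partial_vW=0$, which forces $v\ne2$ and $u=2v/(v-2)$. For $v>2$ this gives $u>\sqrt5$, which is impossible. On $[0,2)$, the function
$$\frac{4v^2}{(2-v)^2}+(v-2)^2-5$$
is convex and is negative at 0, so $v=1$ is its only root. Therefore $(u,v)=(-2,1)$.

This is an interior point with nonsingular Hessian $\left(\begin{smallmatrix}-4&-2\\-2&-8\end{smallmatrix}\right)$. The stated bound holds near it, and extends to the whole region by compactness. ∎

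We now attach the quadratic $f$ of Fact 1. Take a small $\eta>0$, and put $\rho=\eta^2$ and $\zeta=\eta^6$. The variables are
$$z=\big(\alpha,(u_j,v_j)_{j\le n},e\big)\in[-1,1]^n\times Q^n\times[-1,1],\qquad a\in[0,1].$$
Write $q_j=u_j+3v_j$ and $w_j=2u_j+v_j+3$. Let $h$ be the convex function with $h(0)=0$ whose derivative clips its argument to $[-\rho,\rho]$. Define
$$U=\sum_j\big[W(u_j,v_j)+h(w_j)\big]+\rho^2\eta\,f(\alpha,w/\rho)-2\zeta e+\eta\Big[\frac a{10}+\sum_j(-q_j-a)_+^2\Big],$$
$$U^r=U+\frac r2\|z-z^\circ\|^2.$$
The center $z^\circ$ has $\alpha=0$, every block $(u_j,v_j)$ equal to $(1,-2000)$, and $e=-2$. The coordinate $a$ detects whether some $q_j$ is negative, and $e$ detects whether $r$ is small.

**Lemma 3** (Decoding). *Let $\eta$ be below an absolute constant, let $r\ge0$, and suppose $\operatorname{gap}((z,a);\nabla U^r)\le\zeta$. If $r=0$, then $e\ge\frac12$. Moreover, one of the following holds.*

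- *(A) $a\ge\frac18$ and $r<300$.*
- *(B) $a\le\frac1{100}$, $e\le-\frac12$ and $r>0$.*
- *(C) $a\le\frac1{100}$, $r\le3\zeta$, and the left side of (2) is $O(n\eta)$ at $(\alpha,\nu)$, where $\nu$ is $w/\rho$ clipped to $[-1,1]^n$.*

*Proof.* All implied constants are absolute.

*Step 1: the coordinate $e$.* We have $\partial_eU^r=r(e+2)-2\zeta$. If $r=0$, the gap bound gives $2\zeta(1-e)\le\zeta$, so $e\ge\frac12$. If $e>-\frac12$, it gives $\frac12(\frac32r-2\zeta)\le\zeta$, so $r\le3\zeta$.

*Step 2: the coordinate $a$.* By (3), the gradient of $U^r$ in each block differs from $\nabla W^r$ by $O(\eta)$. Lemma 2(1) therefore gives $|q_j|>\frac14$ for every $j$.

Suppose some $q_j<-\frac14$. Then Lemma 2(2) gives $r<300$. If $a<\frac18$, we would have $\partial_aU^r\le\eta(\frac1{10}-\frac14)$, contradicting the gap bound. So (A) holds.

Otherwise every $q_j>\frac14$. The terms $(-q_j-a)_+^2$ then vanish locally, and $\eta a/10\le\zeta$ gives $a\le\frac1{100}$. If $e\le-\frac12$, then (B) holds by Step 1. We are left with the case $e>-\frac12$, in which $r\le3\zeta$.

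*Step 3: localization.* Let $R=\max_j\|(u_j+2,v_j-1)\|$, so that $\|w\|_\infty=O(R)$. By (3), each block gradient differs from $\nabla W$ by $O(\rho+\eta R+r)$. Lemma 2(3) gives
$$c_0R\le\zeta+O(\rho+\eta R+r).$$
Hence $R=O(\rho)$. Each block is thus at a constant distance from the boundary of $Q$, and $\partial_{u_j}U^r=O(\zeta)$.

*Step 4: the min-max conditions.* Put $\hat\nu=w/\rho$, so $\|\hat\nu\|_\infty=O(1)$. We have $\partial_uW(u_j,v_j)=-2w_j+O(\rho^2)$ and $h'(w_j)=\rho\nu_j$. Dividing $\partial_{u_j}U^r=O(\zeta)$ by $2\rho\eta$ gives
$$\partial_{\nu_j}f(\alpha,\hat\nu)=\frac{\hat\nu_j-\nu_j}{\eta}+O(\eta).$$
In particular $\|\hat\nu-\nu\|_\infty=O(\eta)$. The vector $\hat\nu-\nu$ lies in the normal cone of $[-1,1]^n$ at $\nu$, so
$$\operatorname{gap}(\nu;-\nabla_\nu f(\alpha,\hat\nu))=O(n\eta).$$
The coordinates $\alpha$ give
$$\operatorname{gap}(\alpha;\nabla_\alpha f(\alpha,\hat\nu))\le\frac{\zeta+2nr}{\rho^2\eta}=O(n\eta).$$
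By (3), replacing $\hat\nu$ by $\nu$ changes these gaps by $O(\eta)$. This proves (C). ∎

It remains to realize $U^r$ by data. Let $I$ be the group of mass $p$. A sample with score $t$ and label 0 contributes
$$\psi(t)+\frac\lambda p\,s(t)\ \text{ if it is in } I,\qquad\psi(t)-\frac\lambda{1-p}\,s(t)\ \text{ if it is in } I' \tag{4}$$
to $N\mathcal L$. For now we allow scores to be affine functions of $(z,a)$.

**Lemma 4** (Realization). *Let $s$ be admissible and $B>\kappa(s)p$, and let $\eta,\omega$ be inverse-polynomial. In polynomial time one can construct a list of samples with polynomially bounded affine scores whose total contribution $S$ under (4) has the following property. There are $K\ge1$ and a decreasing affine function $r(\lambda)$, with $r(B)=0$ and $r(-B)\ge300$, such that*
$$\|K^{-1}\nabla S-\nabla U^{r(\lambda)}\|_1\le\omega$$
*on the whole box, for all $|\lambda|\le B$.*

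*Proof.* Call $g\circ\ell$ a ridge function if $\ell$ is affine and $g$ is a function of one variable. All sizes and Lipschitz constants below are polynomially bounded.

*Step 1: convexification.* The function $U$ is a sum of ridge functions with Lipschitz derivatives. Indeed, quadratic monomials are combinations of squares, and
$$6uv^2=(u+v)^3+(u-v)^3-2u^3.$$
The terms involving $a$ are already convex. Adding $C\ell^2$ to every other term, for a large $C$, makes that term convex on the box.

For a sufficiently large $A\ge300$, the Hessian of $\frac A2\|z-z^\circ\|^2-C\sum\ell^2$ is diagonally dominant. This quadratic is then an affine function plus a nonnegative combination of squares $z_i^2$ and $(z_i\pm z_j)^2$. Hence $U+\frac A2\|z-z^\circ\|^2$ is a sum of convex ridge functions.

*Step 2: the convex part.* Fix $n_0$ such that $pn_0$ is an integer. A *bundle* consists of $n_0$ samples with a common score $t$, of which $pn_0$ lie in $I$. By (4) it contributes $n_0\psi(t)$, for every $\lambda$.

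Let $\Lambda$ bound the Lipschitz constants of the derivatives $g'$. For a small $\tau_1$, put $R_1=\Lambda/\tau_1$ and $K=n_0R_1/\tau_1$. For each convex ridge function $g\circ\ell$, place a knot $b_k$ each time $g'$ has increased by a further $\tau_1$. Consecutive knots are at least $1/R_1$ apart, so
$$\sum_k\sigma\big(R_1(t-b_k)\big)=\#\{k:b_k<t\}+O(1)=\frac{g'(t)-g'(\min\ell)}{\tau_1}+O(1).$$
This remains true after rounding the knots to rationals within $1/(4R_1)$.

Add one bundle with score $R_1(\ell-b_k)$ for each knot. After division by $K$, these bundles reproduce $\nabla(g\circ\ell)$ up to a constant vector and an error $O(\tau_1\|\nabla\ell\|_1)$.

The missing constant vectors sum to the gradient of a linear function $\ell_0$. One further bundle, with score $K\ell_0/n_0+T$, supplies this gradient with exponentially small error when $T$ is a sufficiently large polynomial.

*Step 3: the part depending on $\lambda$.* Put $\varphi_\lambda=\psi+(\lambda/p)s$. Since $B>\kappa(s)p$, while $s''$ is odd and $\sigma'$ is even, there is a rational $t_0$ with $\varphi_B''(t_0)<0$. Necessarily $s''(t_0)<0$. This is the only place where the threshold is used.

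For each coordinate $\ell=z_i-z_i^\circ$, add to $I$ a number $J$ of pairs with scores $t_0\pm\tau_2\ell$. Here $J$ is an integer within 1 of $KA/(2\tau_2^2|\varphi_B''(t_0)|)$. One pair has gradient
$$\big(2\tau_2^2\varphi_\lambda''(t_0)\,\ell+O(\tau_2^3)\big)\nabla\ell .$$
After division by $K$, the $J$ pairs contribute $(r(\lambda)-A)\,\ell\,\nabla\ell+O(A\tau_2)$, where
$$r(\lambda)=A\Big(1+\frac{\varphi''_\lambda(t_0)}{|\varphi''_B(t_0)|}\Big).$$
This function is affine and decreasing, vanishes at $B$, and is at least $A$ for $\lambda\le0$.

Adding Steps 2 and 3 gives $\nabla U^{r(\lambda)}$. Sufficiently small inverse-polynomial $\tau_1,\tau_2$ make the total error at most $\omega$. ∎

## C Proofs of Main Results

### C.1 Proof of Theorem 1

For feasible $\theta'$, Lemma 1 gives
$$F(\theta')\ge\mathcal L(\theta',\lambda)-\varepsilon\|\lambda\|_1\ge\mathcal L(\theta,\lambda)-\operatorname{gap}(\theta;\nabla_\theta\mathcal L)-\varepsilon\|\lambda\|_1 .$$
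This is (a).

The function $\Phi_B$ is a maximum of convex functions. The ellipsoid method therefore minimizes it, and each $\mathcal L(\cdot,\lambda)$, within the stated time.

Let $C\ge1$, of polynomial bit length, bound the second derivative of $\mathcal L(\cdot,\lambda)$ along segments of $\Theta$ parametrized by $[0,1]$. Assume $\delta\le1$. If a point has gap greater than $\delta$, then a step of size $\delta/C$ toward the point attaining the gap lowers $\mathcal L$ by more than $\delta^2/(2C)$. So, with $\omega=\delta^2/(6C)$, every $3\omega$-minimizer is $\delta$-stationary. In particular, the outputs of Steps 1 and 2 are solutions.

Since $|D|\le1$, both points retained after Step 3 are $3\omega$-minimizers of $\mathcal L(\cdot,\lambda_-)$. By convexity, so is every point between them. After Step 4, a sample classified differently by $\theta_-$ and $\theta_+$ has $|\theta_-^\top x_i|\le\delta$. Hence $H^-(\theta_-)\le0<H^+(\theta_-)$, and the output is a solution. Both bisections take polynomially many steps. ∎

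### C.2 Proof of Proposition 1

For $|\lambda|\le p$, the function $\mathcal L(\cdot,\lambda)$ is coercive. It is also strictly convex, since $|1-2\sigma|<1$ and coercivity forces the features to span $\mathbb R^d$. Its minimizer $\theta_\lambda$ is therefore unique and continuous in $\lambda$.

Take $\lambda=p$, and put $\mu_i=pc_i$ and $V=\frac1N\sum_i\sigma'(t_i)$. Stationarity along each group indicator says that $\sigma(t_i)-y_i+\mu_i\sigma'(t_i)$ has mean zero on that group. Hence
$$D(\theta_p)=\Delta_0-\frac pN\sum_ic_i^2\sigma'(t_i)\le\Delta_0-\frac{pV}{(1-p)^2}.$$
Stationarity along $\theta_p$ itself gives
$$F(\theta_p)=\frac1N\sum_i\big[\psi(t_i)-t_i\sigma(t_i)-\mu_it_i\sigma'(t_i)\big].$$
The quantity $\psi-t\sigma$ is the binary entropy of $\sigma$, which is at most $2\log2\sqrt{\sigma'}$. Also $|t|\sqrt{\sigma'}=|t|/(2\cosh(t/2))\le1/\sqrt2$. Jensen's inequality now gives
$$F^*\le(2\log2+1/\sqrt2)\sqrt V\le\sqrt{5V}.$$
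Thus $D(\theta_p)\le\varepsilon$. Symmetrically, $D(\theta_{-p})\ge-\varepsilon$.

If $|D(\theta_0)|\le\varepsilon$, take $\lambda=0$. Otherwise, continuity gives a nonzero $\lambda\in[-p,p]$ with $D(\theta_\lambda)=\varepsilon\operatorname{sign}\lambda$. In both cases we have a KKT pair, and the argument for Theorem 1(a) shows that it is globally optimal. ∎

### C.3 Proof of Theorem 2

**Existence and membership.** Define $\tilde H$ by replacing the indicator in $H$ with the ramp that rises linearly on $[-\delta,\delta]$. Then $H^-\le\tilde H\le H^+$. Apply Brouwer's theorem and Fact 3 to
$$(\theta,\lambda)\mapsto\big(\Pi_\Theta[\theta-\nabla_\theta\mathcal L],\ \Pi_{[-B,B]}[\lambda+\tilde H(\theta)]\big),$$
with a sufficiently small residual $\omega<\varepsilon$ of polynomial bit length.

If $\tilde H>\varepsilon$ at the point obtained, then $B-\lambda\le\omega$, and we reset $\lambda$ to $B$. We proceed symmetrically if $\tilde H<-\varepsilon$. For small $\omega$, the resulting pair is $\delta$-stationary, and it satisfies Definition 3.

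**Construction.** Given $f$ and $\beta$ from Fact 1, choose $\eta$ to be a small constant multiple of $\beta/n$, so that case (C) of Lemma 3 implies (2). Apply Lemma 4 with $\omega=\zeta/100$. We then make two additions, using label 0 throughout.

First, rescale the box to a cube, and make the scores linear by multiplying their constant terms by a new parameter $\theta_0\in[-1,1]$. A bundle with score $-\theta_0$ has $\theta_0$-derivative at most $-1/4$ and affects no other coordinate. Add polynomially many such bundles, so that the total $\theta_0$-derivative is at most $-2$ everywhere.

Second, add *marker* samples with scores
$$-\tau_3(e+20a)\ \text{ in } I,\qquad\tau_3\big(a-\tfrac1{16}\big)\ \text{ in } I',$$
made linear in the same way. Choose their numbers so that $I$ has mass exactly $p$, and the earlier samples form at most a fraction $\xi=\frac13\min\{\varepsilon,1-\varepsilon\}$ of each group. Then choose the inverse-polynomial $\tau_3$ so small that the markers contribute at most $\zeta/100$ to $\|\nabla(N\mathcal L)\|_1$, in either system of coordinates.

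**Stationary points.** At a $\delta$-stationary pair we have $1-\theta_0\le N\delta$. All derivatives involved are polynomially bounded. Hence, for a sufficiently small inverse-polynomial $\delta$, the corresponding point $(z,a)$ has gap at most $\zeta$ for $U^{r(\lambda)}$. Lemma 3 applies, and the markers determine the disparity:

| Case | Markers in $I$ | Markers in $I'$ | Disparity |
|---|---|---|---|
| (A) | negative | positive | $H^+\le-1+2\xi<-\varepsilon$ |
| (B) | positive | negative | $H^-\ge1-2\xi>\varepsilon$ |
| (C) with $r=0$ | negative | negative | $-\xi\le H^-\le H^+\le\xi$ |

In these cases the marker scores at $\theta_0=1$ have magnitude at least $\tau_3/20$. For small $\delta$, none of them is a tie.

Now let $(\theta,\lambda)$ solve $\mathrm{FairStat}(B)$. Case (A) would require $\lambda=-B$, contradicting $r<300$. Case (B) would require $\lambda=B$, contradicting $r>0$. So (C) holds, and $\theta$ yields a solution of (2).

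Finally, $r\le3\zeta$ rules out $\lambda=-B$. If $\lambda=B$, the last row of the table applies. If $|\lambda|<B$, Definition 3 requires fairness directly. Thus every solution is $(\varepsilon,\delta)$-fair. ∎

### C.4 Proof of Theorem 3

For $\mu\ge0$, define
$$g_\mu(t)=-\log\sigma(t)+\mu\sigma(t),\qquad g_\mu'=-(1-\sigma)(1-\mu\sigma).$$
Then $g_\mu\ge0$, $g_\mu(+\infty)=\mu$, and $\inf g_\mu=\mu-\gamma(\mu)$. For $\mu>1$, the infimum is attained at the point $t_\mu$ with $\sigma(t_\mu)=1/\mu$.

**(a)** For $\mu>1$, the function $g_\mu$ is convex on $(-\infty,t_\mu]$ and has derivative zero at $t_\mu$. So $g_\mu(\min\{t,t_\mu\})$ is a convex minorant of $g_\mu$, within $\gamma(\mu)$ of it. We also have the identities
$$\psi(t)+\mu\sigma(t)=g_\mu(t)+t,\qquad\psi(t)-\mu\sigma(t)=g_\mu(-t)-\mu .$$
Together with the computation in Lemma 1, they show that each function $F\pm BD_j$ has an explicit convex minorant within $\Gamma(B)$. The same then holds for
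$$\Phi_B=\max\big\{F,\ \max_{j,\pm}(F\pm BD_j-B\varepsilon)\big\}.$$
Minimizing this minorant proves (a).

**(b)** Put $\lambda=\min\{B,(2\log2)p\}$. Index the groups $I,I'$ by $o=1,2$, with masses $p_1=p$ and $p_2=1-p$. Set $\mu_o=\lambda/p_o\le2\log2$.

For either weight, $g_{\mu_o}$ decreases on $(-\infty,0]$, and $g_{\mu_o}(0)=\log2+\mu_o/2\ge\mu_o$. Fix a small $\xi>0$. We can therefore choose positive rationals $b_1,b_2$ and $T\ge\max\{1,b_1,b_2\}$ such that
$$g_{\mu_o}(b_o)\le\mu_o-\gamma(\mu_o)+\xi,\qquad g_{\mu_o}(t)\ge\mu_o-\xi\quad\text{for }t\notin(1/T,T). \tag{5}$$

*Construction.* Take a hypergraph from Fact 2. Set $J=\lceil1/\xi\rceil$ and $\omega=1/(2T^2)$, and choose an integer $M>\max\{kT,8T^2\}$. The parameters are $\theta_0$ and one coordinate $\theta_v$ for each vertex. For each vertex $v$ and each $1\le j\le J$, let
$$t_{o,v,j}=b_o\theta_0+M^j\theta_v .$$
Group $I$ receives samples with label 1 and score $t_{1,v,j}$. Group $I'$ receives samples with label 0 and score $-t_{2,v,j}$. Their multiplicities do not depend on $j$ and approximate the vertex weights to total error $\xi$.

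We also add to $I$ a *guard* with label 1 and score $(2N/\omega)\,\ell(\theta)$ for each of the forms
$$\ell=\theta_0,\qquad\ell=\sum_{v\in E}\theta_v-\theta_0\quad(E\text{ a hyperedge}).$$
Replicate the main samples and pad with zero feature vectors, so that the masses are exactly $p_1,p_2$ and the guards and padding form at most a fraction $\xi$ of each group. A main sample contributes $g_{\mu_1}(t_{1,v,j})$ or $g_{\mu_2}(t_{2,v,j})-\mu_2$ to $N\mathcal L(\theta,\lambda)$.

*Small cover.* Let $\theta_0=1$, and let $(\theta_v)$ be the indicator of a cover of weight at most $\xi$. Every sample has loss at most $\log2$, and all but an $O(\xi)$ fraction of each group have $t_{o,v,j}=b_o$. Hence $D=\sigma(b_1)+\sigma(b_2)-1+O(\xi)$.

Set the tolerance $\varepsilon$ to a rational exceeding $\sigma(b_1)+\sigma(b_2)-1>0$ by a suitable multiple of $\xi$. Then this $\theta$ is feasible and $D\ge\varepsilon-O(\xi)$. By (5),
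$$\Phi_B(\theta)=\mathcal L(\theta,\lambda)-\lambda D(\theta)\le\lambda(1-\varepsilon)-\Gamma(\lambda)+O(\xi). \tag{6}$$

*Only large covers.* Let $\theta\in\mathbb R^d$ be arbitrary. If some guard has $\ell<-\omega$, then $\Phi_B\ge F\ge2$. Otherwise $\theta_0\ge-\omega$, and the vertices with $k\theta_v\ge\theta_0-\omega$ form a cover. They therefore have weight at least $1-\xi$.

Fix such a vertex. If $\theta_v\le0$, then $t_{o,v,j}\le T\omega<1/T$ for all $j$. If $\theta_v>0$, then
$$M^j\theta_v-T\omega\le t_{o,v,j}\le2M^j\theta_v+T\omega .$$
In that case $t_{o,v,j}\in(1/T,T)$ forces $M^j\theta_v\in[\frac1{4T},2T]$, which holds for at most one $j$.

Thus all but an $O(\xi)$ fraction of each group satisfy the second bound in (5). Since losses are nonnegative, in all cases
$$\Phi_B(\theta)\ge\lambda(1-\varepsilon)-O(\xi), \tag{7}$$
where we used $\Phi_B\ge\mathcal L(\cdot,\lambda)-\lambda\varepsilon$.

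The implied constants in (6) and (7) depend only on $p$. For small $\xi$, an algorithm with constant error below $\Gamma(\lambda)$ would distinguish the two cases of Fact 2. This proves (b), and also (c) for demographic parity.

**(c)** For equal opportunity and equalized odds, put the main samples and guards of group $I$ into the smallest constrained cell. If that cell has label 0, negate their scores. Give all other samples zero features.

Only the constraint involving this cell then has nonzero disparity. Up to sign and an $O(\xi)$ term, that disparity is the mean of $\sigma(t_{1,v,j})-\frac12$. Take $\varepsilon=\sigma(b_1)-\frac12+O(\xi)$ as before. The same two arguments give (6) and (7), with $\lambda(1-\varepsilon)$ replaced by $\lambda(\frac12-\varepsilon)+(1-p)\log2<2$, and $\Gamma(\lambda)$ replaced by $p\,\gamma(\lambda/p)$. ∎
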